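\documentclass{article}
\usepackage{amsmath,bm,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\ord}{ord}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Growth exponents of global error bounds for\\ generalized polynomial complementarity problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{4mm}

\noindent{\bf Abstract:}
We study the {\it generalized polynomial complementarity problem} (GPCP) given by two polynomial maps on $\R^n$ of degrees at most $m-1$ and $l-1$, without the usual ${\bf R}_0$ condition on the leading tensors. First, when the maps form a strongly monotone pair on $\R^n$, we prove for every closed convex cone that the distance to the unique solution is at most $c(r+r^\kappa)$. Here $r$ is the natural residual, $c$ depends on the two maps, and $\kappa=\lfloor (m+l)/2\rfloor-1$ does not depend on $n$. Next, examples on the nonnegative orthant of $\R^3$ show that $\kappa$ can be lowered by at most an absolute constant, and by at most $1$ when $m=l\equiv4\pmod 6$. Last, we show that uniform ${\bf P}$-pairs on the nonnegative orthant behave very differently. Their best exponent is of order $m^{n-1}$ for $m=l$ and fixed $n\geq2$, and it is at least $3^{n-1}$ for $(m,l)=(2n,4)$.

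\medskip
\noindent\hrulefill

\section{Introduction}\label{Introd}
Let $K\subset\R^n$ be a closed convex cone with dual cone $K^*$, and let
\begin{equation}\label{data}
F(\bm x)=\sum_{k=1}^{m-1}\mathcal A^{(k)}\bm x^{m-k}+\bm a,\qquad
G(\bm x)=\sum_{k=1}^{l-1}\mathcal B^{(k)}\bm x^{l-k}+\bm b
\end{equation}
be polynomial maps from $\R^n$ to itself. Each term $\mathcal A\bm x^{j}$ is the homogeneous map of degree $j$ given by a tensor $\mathcal A$ of order $j+1$, and any of these tensors may vanish. The {\it generalized polynomial complementarity problem} (GPCP) asks for a point $\bm x$ with
\begin{equation}\label{GPCP}
F(\bm x)\in K,\qquad G(\bm x)\in K^*,\qquad \langle F(\bm x),G(\bm x)\rangle=0 .
\end{equation}
For $K=\R^n_+$ and $G(\bm x)=\bm x$ this is Gowda's polynomial complementarity problem \cite{G17}. With $P_K$ the projection onto $K$, the solutions of \eqref{GPCP} are the zeros of the {\it natural residual}
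$$
r(\bm x):=\|\Phi(\bm x)\|,\qquad \Phi(\bm x):=F(\bm x)-P_K\big(F(\bm x)-G(\bm x)\big).
$$
When $K=\R^n_+$, the map $\Phi$ is the componentwise minimum of $F$ and $G$.

Ling, Ling and He \cite[Lemma 5.3 and Theorem 5.4]{LLH} proved that $r$ is a global Lipschitzian error bound for a solvable GPCP on $\R^n_+$ under two hypotheses. One is a nondegeneracy condition at the solutions \cite[Assumption 5.2]{LLH}. The other concerns infinity, and it holds when the leading tensors form an ${\bf R}_0$-tensor pair, that is, when the problem given by $\mathcal A^{(1)}\bm x^{m-1}$ and $\mathcal B^{(1)}\bm x^{l-1}$ has only the solution $\bm0$. They compare their hypotheses with two classical ones \cite[Assumption 5.1]{LLH}, namely that $(F,G)$ is a {\it uniform ${\bf P}$-pair} or a {\it strongly monotone pair}. The Lipschitzian bounds known for such pairs \cite{KF96,XZ02} rely on global Lipschitz continuity, which only affine polynomials have. This leaves open what the classical hypotheses give for polynomial data once nothing is assumed at infinity.

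Several earlier results are related to this question. For $G(\bm x)=\bm x$, the natural residual of a strongly monotone problem has bounded level sets \cite{YF05}, and error bounds for polynomial data with structured tensors appear in \cite{LHL18}. The closest work on two polynomial maps is that of Pham and Nguyen \cite{PN19}. On $\R^n_+$ they obtained H\"olderian error bounds with explicit exponents depending on $n$ and on the degrees. They also showed that a compact solution set forces $r(\bm x)\geq c\|\bm x\|^\alpha$ at infinity, with an unspecified rational $\alpha$. Exponents of this kind are in general exponential in $n$, as the standard chain of equations $x_j=x_{j-1}^k$ shows; see \cite{Ko99}.

We ask for the smallest $\kappa$ for which the distance to the solution is always bounded by a multiple of $r+r^\kappa$, and we obtain three results. (i) For strongly monotone pairs and any closed convex cone, $\kappa=\lfloor(m+l)/2\rfloor-1$ works in every dimension. The difficulty is that the monotone map $F\circ G^{-1}$ is only semialgebraic, and the B\'ezout bound on its degree is exponential in $n$. We avoid this degree by showing that the map has the same order of growth in opposite directions. The parity of real branches behind this step is familiar from the study of injective polynomial maps; see \cite{Ku99}. (ii) For $n\geq3$, this exponent is optimal up to an additive absolute constant for all $m$ and $l$. Thus both orders contribute to it. (iii) For uniform ${\bf P}$-pairs on $\R^n_+$ a finite exponent still exists, but it is of order $m^{n-1}$ when $m=l$ and $n$ is fixed, and it can be exponential in $m$ when $n$ grows with $m$. In particular, neither classical hypothesis can replace the condition at infinity in \cite[Theorem 5.4]{LLH}, and the two fail by very different margins.

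Section \ref{SecPrelim} contains definitions and tools. The upper bound for strongly monotone pairs is proved in Section \ref{SecUpper}, and the nearly matching examples are built in Section \ref{SecLower}. Uniform ${\bf P}$-pairs are treated in Section \ref{SecP}. Section \ref{SecConc} records what remains open.

\medskip
{\bf Notation}. We always assume $n,m,l\geq2$. Vectors are written in bold, $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The Jacobian matrix of $F$ is $F'$. For nonnegative quantities, $f\lesssim g$ means $f\leq Cg$ with a constant that may depend on the fixed polynomials but not on the variables. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

\section{Preliminaries}\label{SecPrelim}
This section fixes the two classes of problems and reduces our question to an estimate at infinity.

\begin{definition}\label{pairs}
We call $(F,G)$
\begin{itemize}
\item[(i)] a {\it uniform ${\bf P}$-pair} if, for some $\mu>0$ and all $\bm x,\bm y\in\R^n$,
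$$\max_{j\in[n]}\,[F_j(\bm x)-F_j(\bm y)][G_j(\bm x)-G_j(\bm y)]\geq\mu\|\bm x-\bm y\|^2;$$
\item[(ii)] a {\it strongly monotone pair} if, for some $\mu>0$ and all $\bm x,\bm y\in\R^n$,
$$\langle F(\bm x)-F(\bm y),G(\bm x)-G(\bm y)\rangle\geq\mu\|\bm x-\bm y\|^2.$$
\end{itemize}
\end{definition}

\begin{definition}\label{growth}
Suppose that \eqref{GPCP} has a unique solution $\bar{\bm x}$. A number $\kappa\geq1$ is a {\it growth exponent} of the problem if there is $c>0$ such that
\begin{equation}\label{EB}
\|\bm x-\bar{\bm x}\|\leq c\big(r(\bm x)+r(\bm x)^\kappa\big)\quad\text{for all }\bm x\in\R^n .
\end{equation}
Let $\kappa_{\rm M}(n,m,l)$ be the infimum of the numbers that are growth exponents for all strongly monotone pairs \eqref{data} and all closed convex cones. Define $\kappa_{\rm P}(n,m,l)$ in the same way for uniform ${\bf P}$-pairs and $K=\R^n_+$.
\end{definition}

The case $\kappa=1$ is a global Lipschitzian error bound. Both $\kappa_{\rm M}$ and $\kappa_{\rm P}$ are symmetric in $m$ and $l$. They are nondecreasing in $n$, since one can append coordinates with $F_j=G_j=x_j$.

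An {\it arc} is a semialgebraic map from a half-line $(t_0,\infty)$ to a Euclidean space. We use the following known facts.
\begin{itemize}
\item[(F1)] An injective polynomial map $\R^n\to\R^n$ is surjective \cite{BR62}. By invariance of domain it is a homeomorphism, and its inverse is semialgebraic.
\item[(F2)] If $(S_t)_{t>t_0}$ is a semialgebraic family of nonempty sets, there is an arc with $\bm x(t)\in S_t$ for all $t>t_0$ \cite[Chapter 6]{vdD98}.
\item[(F3)] For every arc $\bm x$ there is a positive integer $q$ such that, for large $\sigma>0$, $\bm x(\sigma^q)$ equals a convergent Laurent series $\sum_{i\leq i_0}\bm c_i\sigma^i$ with real coefficients. This is the Newton--Puiseux theorem; see \cite{BCR98}.
\end{itemize}
By (F3), a real-valued arc $f$ either vanishes for large $t$ or satisfies $|f(t)|\sim ct^\alpha$ with $c>0$. We write $\ord f=-\infty$ in the first case and $\ord f=\alpha$ in the second.

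The local estimate in the next lemma is the classical one of \cite{KF96,Pa87}.

\begin{lemma}\label{reduce}
Let $(F,G)$ be a strongly monotone pair, or let it be a uniform ${\bf P}$-pair and $K=\R^n_+$. Suppose that $\kappa\geq1$ and
\begin{equation}\label{inf}
\|\bm x\|\leq c_0(1+r(\bm x))^\kappa\quad\text{for all }\bm x\in\R^n .
\end{equation}
Then \eqref{GPCP} has a unique solution, and \eqref{EB} holds with $c$ depending only on $F$, $G$, $c_0$ and $\kappa$.
\end{lemma}

\begin{proof}
The properties of the projection onto a cone give
\begin{equation}\label{shift}
K\ni F(\bm x)-\Phi(\bm x)\ \perp\ G(\bm x)-\Phi(\bm x)\in K^* .
\end{equation}
Take two points $\bm x,\bm y$, and put $\bm f=F(\bm x)-F(\bm y)$, $\bm g=G(\bm x)-G(\bm y)$ and $\bm z=\Phi(\bm x)-\Phi(\bm y)$. By \eqref{shift}, $\langle\bm f-\bm z,\bm g-\bm z\rangle\leq0$. If $K=\R^n_+$, then $(f_j-z_j)(g_j-z_j)\leq0$ for each $j$. Under either hypothesis we obtain
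\begin{equation}\label{local}
\mu\|\bm x-\bm y\|^2\leq\|\bm z\|\,(\|\bm f\|+\|\bm g\|).
\end{equation}
So $\Phi$ is injective, and its image is open by invariance of domain. By \eqref{inf}, $\Phi$ is proper, so its image is also closed. Hence $\Phi$ has exactly one zero $\bar{\bm x}$, and $\|\bar{\bm x}\|\leq c_0$.

If $r(\bm x)\leq1$, then $\bm x$ and $\bar{\bm x}$ lie in the ball of radius $2^\kappa c_0$, on which $F$ and $G$ have some Lipschitz constant $L$. Then \eqref{local} gives $\|\bm x-\bar{\bm x}\|\leq2Lr(\bm x)/\mu$. If $r(\bm x)\geq1$, then \eqref{inf} gives $\|\bm x-\bar{\bm x}\|\leq2^{\kappa+1}c_0r(\bm x)^\kappa$.
\end{proof}

Strong monotonicity of our examples will be checked by differentiation.

\begin{lemma}\label{diff}
Suppose that $G$ is bijective and that $\langle F'(\bm x)\bm h,G'(\bm x)\bm h\rangle\geq\mu\|\bm h\|^2$ for all $\bm x,\bm h\in\R^n$, where $\mu>0$. Then $(F,G)$ is a strongly monotone pair.
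\end{lemma}

\begin{proof}
Every $G'(\bm x)$ is invertible, so $\bm z(\theta)=G^{-1}((1-\theta)G(\bm y)+\theta G(\bm x))$ is a smooth path from $\bm y$ to $\bm x$. Along it $G'(\bm z)\dot{\bm z}=G(\bm x)-G(\bm y)$. Therefore
$$
\langle F(\bm x)-F(\bm y),G(\bm x)-G(\bm y)\rangle
=\int_0^1\langle F'(\bm z)\dot{\bm z},G'(\bm z)\dot{\bm z}\rangle\,\dd\theta
\geq\mu\int_0^1\|\dot{\bm z}\|^2\,\dd\theta ,
$$
and the last integral is at least $\|\bm x-\bm y\|^2$.
\end{proof}

\begin{remark}\label{test}
All our examples have $K=\R^n_+$ and $F(\bm0)=G(\bm0)=\bm0$, so their solution is $\bm0$. If for each $s>0$ there is a point with $r(\bm x)=s$ and $\|\bm x\|\geq s^\lambda$, then every growth exponent is at least $\lambda$. By \eqref{local}, the examples also satisfy $r(\bm x)\asymp\|\bm x\|$ near $\bm0$, which gives \cite[Assumption 5.2]{LLH}.
\end{remark}

\begin{exam}\label{easy}
Let $n=2$, $k=\lfloor m/2\rfloor$, $G(\bm x)=\bm x$ and
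$$F(\bm x)=\big(k^2(x_1+x_1^{2k-1}),\ x_2-x_1^k\big)^\top .$$
Then
$$\langle F'(\bm x)\bm h,\bm h\rangle=k^2\big(1+(2k-1)x_1^{2k-2}\big)h_1^2-kx_1^{k-1}h_1h_2+h_2^2\geq\tfrac12\|\bm h\|^2 .$$
At $\bm x=(s,s^k)^\top$ with $s>0$ we have $r(\bm x)=s$. Hence $\kappa_{\rm M}(n,m,l)\geq\lfloor m/2\rfloor$ for all $n,m,l$.
\end{exam}

\section{A dimension-free exponent for strongly monotone pairs}\label{SecUpper}
We begin with a symmetry of inverses of polynomial maps. Monotonicity plays no role in it.

\begin{lemma}\label{ends}
Let $G:\R^n\to\R^n$ be an injective polynomial map, let $\phi$ be a polynomial, and put $\psi=\phi\circ G^{-1}$. Let $\bm u$ be an arc, and let $p$ be a positive integer such that $\bm u(\tau^p)$ is a convergent Laurent series in $\tau$. Then, with $\theta(t)=t^{-1/(2p)}$,
$$\ord\psi(-\theta\bm u)=\ord\psi(\theta\bm u).$$
\end{lemma}

\begin{proof}
The Laurent series $\bm w(\tau)=\tau^{-1}\bm u(\tau^{2p})$ converges for large $|\tau|$ and is odd. For $\tau>0$ and $t=\tau^{2p}$ it equals $\theta(t)\bm u(t)$. By (F1), $G^{-1}(\bm w(\tau))$ is an arc. By (F3), there is a least positive integer $q$ for which $G^{-1}(\bm w(\sigma^q))$ agrees, for large $\sigma>0$, with a convergent Laurent series $\bm\xi(\sigma)$. The equation
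$$G(\bm\xi(\sigma))=\bm w(\sigma^q)$$
is an identity of Laurent series, so it also holds for large negative $\sigma$.

If $q$ were even, the injectivity of $G$ would give $\bm\xi(-\sigma)=\bm\xi(\sigma)$. Then $\bm\xi$ would be a series in $\sigma^2$, and $q/2$ would contradict the choice of $q$. So $q$ is odd, and
$$\psi\big(\pm\bm w(\sigma^q)\big)=\phi\big(\bm\xi(\pm\sigma)\big).$$
Replacing $\sigma$ by $-\sigma$ does not change the order of the Laurent series $\phi(\bm\xi(\sigma))$.
\end{proof}

In the next two statements $(F,G)$ is a strongly monotone pair \eqref{data} with $F(\bm0)=G(\bm0)=\bm0$. We put
$$
\phi(\bm x):=\langle F(\bm x),G(\bm x)\rangle,\qquad
B(\bm x,\bm y):=\langle F(\bm x),G(\bm y)\rangle+\langle F(\bm y),G(\bm x)\rangle .
$$
Since $\phi(\bm x)\geq\mu\|\bm x\|^2$, the degree $D$ of $\phi$ is even, and $2\leq D\leq m+l-2$. Monotonicity gives $B(\bm x,\bm y)\leq\phi(\bm x)+\phi(\bm y)$. For polynomial data this estimate becomes two-sided.

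\begin{lemma}\label{twosided}
There is $C>0$ such that $|B(\bm x,\bm y)|\leq C(\phi(\bm x)+\phi(\bm y))$ for all $\bm x,\bm y\in\R^n$.
\end{lemma}

\begin{proof}
The map $G$ is injective, so by (F1) $T=F\circ G^{-1}$ is a monotone map on $\R^n$ with $T(\bm0)=\bm0$. Put $\psi(\bm u)=\langle T(\bm u),\bm u\rangle=\phi(G^{-1}(\bm u))$, and let $0<\theta<1$. Monotonicity along the segment $[\bm0,\bm u]$ gives
\begin{equation}\label{ray}
0\leq\psi(\theta\bm u)\leq\psi(\bm u).
\end{equation}
Monotonicity at the pairs $(\bm u,-\theta\bm w)$, $(-\theta\bm u,\bm w)$ and $(-\theta\bm u,-\theta\bm w)$ gives
\begin{align*}
-\theta\langle T(\bm u),\bm w\rangle+\langle T(-\theta\bm w),\bm u\rangle&\leq\psi(\bm u)+\psi(-\theta\bm w),\\
\langle T(-\theta\bm u),\bm w\rangle-\theta\langle T(\bm w),\bm u\rangle&\leq\psi(-\theta\bm u)+\psi(\bm w),\\
-\theta\langle T(-\theta\bm u),\bm w\rangle-\theta\langle T(-\theta\bm w),\bm u\rangle&\leq\psi(-\theta\bm u)+\psi(-\theta\bm w).
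\end{align*}
Multiply the first two inequalities by $\theta$ and add the third. For $\bm u=G(\bm x)$ and $\bm w=G(\bm y)$, the left side becomes $-\theta^2B(\bm x,\bm y)$. Together with $B(\bm x,\bm y)\leq\psi(\bm u)+\psi(\bm w)$, this yields
\begin{equation}\label{four}
\theta^2|B(\bm x,\bm y)|\leq\psi(\bm u)+\psi(\bm w)+2\psi(-\theta\bm u)+2\psi(-\theta\bm w).
\end{equation}

Suppose that the lemma fails. By (F2) there are arcs $\bm x(t),\bm y(t)$ with $|B(\bm x,\bm y)|>tE(t)$, where $E=\phi(\bm x)+\phi(\bm y)$. Here $E>0$, since $E=0$ would force $\bm x=\bm y=\bm0$ and $B=0$. Choose $p\geq2$ so that Lemma \ref{ends} applies to both arcs $\bm u=G(\bm x)$ and $\bm w=G(\bm y)$, and take $\theta=t^{-1/(2p)}$. By that lemma and \eqref{ray}, the right side of \eqref{four} has order at most $\ord E$. The left side has order at least $1-1/p+\ord E$, a contradiction.
\end{proof}

\begin{remark}
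Lemma \ref{twosided} is false for semialgebraic data. For the scalar functions $F(x)=x+\max\{x,0\}^3$ and $G(x)=x$, at $x=t$ and $y=-t^2$, the two sides have orders $5$ and $4$.
\end{remark}

We deduce a coercivity inequality that involves no cone.

\begin{proposition}\label{coercive}
For all $\bm x\in\R^n$, $\ \|F(\bm x)\|+\|G(\bm x)\|\lesssim(1+\phi(\bm x))^{1-1/D}$.
\end{proposition}

\begin{proof}
Fix $\bm x$ and put $R=(1+\phi(\bm x))^{1/D}\geq1$. By Lemma \ref{twosided}, $|B(\bm x,R\bm y)|\lesssim R^D$ for $\|\bm y\|\leq1$. All norms on the space of polynomials of degree less than $\max\{m,l\}$ are equivalent, so the coefficients of $\bm y\mapsto B(\bm x,R\bm y)$ are $O(R^D)$. This polynomial has no constant term. Hence the coefficients of $B(\bm x,\cdot)$ are $O(R^{D-1})$, uniformly in $\bm x$.

Let $W\subset\R^n\times\R^n$ be the linear span of all the vectors $(F(\bm x),G(\bm x))$. It now suffices to show that the linear map
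$$(\bm f,\bm g)\mapsto\langle\bm f,G(\cdot)\rangle+\langle F(\cdot),\bm g\rangle$$
from $W$ to polynomials is injective. Let $(\bm f,\bm g)\in W$ lie in its kernel. By linearity, $\langle\bm f,\tilde{\bm g}\rangle+\langle\tilde{\bm f},\bm g\rangle=0$ for all $(\tilde{\bm f},\tilde{\bm g})\in W$. In particular $\langle\bm f,\bm g\rangle=0$. Differentiation at the origin gives
\begin{equation}\label{ker}
G'(\bm0)^\top\bm f+F'(\bm0)^\top\bm g=\bm0 .
\end{equation}
Strong monotonicity implies $\langle F'(\bm0)\bm h,G'(\bm0)\bm h\rangle\geq\mu\|\bm h\|^2$, so $G'(\bm0)$ is invertible. Write $\bm g=G'(\bm0)\bm h$ and take the inner product of \eqref{ker} with $\bm h$:
$$0=\langle\bm f,\bm g\rangle+\langle F'(\bm0)\bm h,G'(\bm0)\bm h\rangle\geq\mu\|\bm h\|^2 .$$
Thus $\bm g=\bm0$, and then $\bm f=\bm0$ by \eqref{ker}.
\end{proof}

The main result of this section follows. The constant terms $\bm a$ and $\bm b$ are now arbitrary.

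\begin{theorem}\label{main}
Let $(F,G)$ in \eqref{data} be a strongly monotone pair, and let $\kappa=\lfloor(m+l)/2\rfloor-1$. There is $c>0$ such that, for every closed convex cone $K\subset\R^n$, problem \eqref{GPCP} has a unique solution $\bar{\bm x}$ and
$$\|\bm x-\bar{\bm x}\|\leq c\big(r(\bm x)+r(\bm x)^\kappa\big)\quad\text{for all }\bm x\in\R^n .$$
\end{theorem}

\begin{proof}
Let $\phi$ and $D$ be associated with the pair $F_0=F-\bm a$, $G_0=G-\bm b$. Fix $K$ and $\bm x$, and put $\bm z=\Phi(\bm x)$ and $\rho=1+\|\bm a\|+\|\bm b\|+\|\bm z\|$. By \eqref{shift},
$$\langle F_0(\bm x)+\bm a-\bm z,\ G_0(\bm x)+\bm b-\bm z\rangle=0 .$$
Expanding this and using Proposition \ref{coercive}, we get
$$1+\phi(\bm x)\leq C\rho\,(1+\phi(\bm x))^{1-1/D}+2\rho^2,$$
where $C$ does not depend on $K$. So $1+\phi(\bm x)\leq\max\{(2C\rho)^D,4\rho^2\}$. Since $\phi(\bm x)\geq\mu\|\bm x\|^2$ and $1\leq D/2\leq\kappa$, estimate \eqref{inf} holds with $c_0$ independent of $K$. Lemma \ref{reduce} completes the proof.
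\end{proof}

\section{Lower bounds for strongly monotone pairs}\label{SecLower}
Example \ref{easy} shows that Theorem \ref{main} is exact for $l=2$, but for $m=l$ it gives only about half of the exponent. We now show that the other half is needed too.

\begin{theorem}\label{sharp}
Let $n\geq3$. The following bounds hold, and both come from examples with $K=\R^n_+$.
\begin{itemize}
\item[{\rm(i)}] If $m\equiv4\pmod6$, then $\kappa_{\rm M}(n,m,m)\geq m-2$.
\item[{\rm(ii)}] For all $m,l\geq2$, $\ \kappa_{\rm M}(n,m,l)\geq(m+l)/2-53$.
\end{itemize}
\end{theorem}

We may take $n=3$, and we write $\bm x=(s,y,z)^\top$. In both constructions the second components of $F$ and $G$ vanish on a surface where $y$ grows like a power of $s$. On this surface $F_1$ grows faster in $s$ than its degree suggests, and the third components turn this growth into a large value of $z$. We write the quadratic form of Lemma \ref{diff} as
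$$Q=\dd F_1\,\dd G_1+\dd F_2\,\dd G_2+\dd F_3\,\dd G_3 ,$$
where all differentials are evaluated on the same tangent vector. Letter subscripts denote partial derivatives.

\begin{proof}
{\bf Item} (i). The case $m=4$ is Example \ref{easy}. Let $m=3\beta+4$ with $\beta\geq2$ even. Put $t=s+s^3$, $t'=1+3s^2$, $N=|y|+|t|$ and
$$g=(y-t)+(y-t)^{\beta+1}+y^{\beta+1}-t^{\beta+1}.$$
As a function of $(y,t)$, it satisfies $g_y\asymp-g_t\asymp1+N^\beta$. So $\lambda=-g_t/g_y$ lies in $[\lambda_0,1/\lambda_0]$ for some constant $\lambda_0>0$, and
\begin{equation}\label{dy}
\dd y=\lambda t'\,\dd s+\dd g/g_y .
\end{equation}
Fix $0<\varepsilon<\lambda_0^2$, and put $f=y^{2\beta+1}+\varepsilon y^{2\beta-1}t^2$ and $h=s^2y^\beta$. For a constant $L\geq1$, define
$$F=\big(L(f+s+s^5),\ L^2g,\ z-h\big)^\top,\qquad G=(s,\ g,\ z)^\top .$$
Since $2\beta+5\leq3\beta+3$, both maps have degree at most $3\beta+3=m-1$. The map $G$ is bijective because $g_y\geq1$.

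Let $E=t'y^{2\beta-2}N^2$. By the choice of $\varepsilon$,
$$(\lambda f_y+f_t)t'\geq t'y^{2\beta-2}\big(\lambda_0y^2+\lambda_0\varepsilon t^2-2\varepsilon|yt|\big)\gtrsim E .$$
Also $|f_y|\lesssim y^{2\beta-2}N^2\leq N^{2\beta}$, so $(f_y/g_y)^2\lesssim E$. By \eqref{dy} and Young's inequality, there are $c_1,c_2>0$ with
$$\dd s\,\dd f\geq c_1E\,\dd s^2-c_2\,\dd g^2 .$$
Next, \eqref{dy} gives
$$\dd h=sy^{\beta-1}(2y+\beta\lambda st')\,\dd s+\beta s^2y^{\beta-1}\dd g/g_y .$$
Since $|s|t'\leq3|t|$ and $s^2\leq\min\{t',|t|\}$, we get $\dd h^2\lesssim E\,\dd s^2+\dd g^2$. None of the constants so far depends on $L$, and
$$Q\geq L(c_1E+1+5s^4)\,\dd s^2+(L^2-c_2L)\,\dd g^2+\tfrac12\dd z^2-\tfrac12\dd h^2 .$$
For large $L$, this is at least $(1+s^4)\dd s^2+\dd g^2+\frac12\dd z^2$. By \eqref{dy}, $Q\gtrsim\dd s^2+\dd y^2+\dd z^2$, so $(F,G)$ is strongly monotone by Lemma \ref{diff}.

Take $s>0$, $y=t$ and $z=s^2t^\beta$. Then $g=0$ and $\min\{F,G\}=(s,0,0)^\top$, while $z\geq s^{3\beta+2}=s^{m-2}$. Remark \ref{test} gives (i).

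\medskip
{\bf Item} (ii). We may assume $m\geq l$. If $l\leq105$, Example \ref{easy} gives the claim, so let $l\geq106$. Let $\alpha$ and $\beta$ be the largest even integers with $7(\alpha+1)\leq m-1$ and $7(\beta+1)\leq l-1$. Then $\alpha\geq\beta\geq14$. The number $\nu=\alpha+\beta$ satisfies $7\nu\geq m+l-42$. Let $\gamma$ be the least even integer with $\gamma\geq\frac76\beta-1$. As $\frac76\beta$ is a multiple of $\frac13$,
\begin{equation}\label{gamma}
\gamma\leq\tfrac76\beta+\tfrac23\leq\tfrac{17}{14}\beta\leq2\beta-6 .
\end{equation}

{\it Step 1: the construction.} Now put $t=s+s^7$, $t'=1+7s^6$, $v=t-y$ and $N=|y|+|v|$. Then $|t|\leq N$ and $t'\asymp1+|t|^{6/7}$. Partial derivatives are taken in the coordinates $(t,v)$. Consider the Taylor remainder
$$f=\sum_{i=\gamma+1}^{\nu+1}\binom{\nu+1}{i}y^iv^{\nu+1-i}
=\frac{(\nu+1)!}{\gamma!\,(\nu-\gamma)!}\int_v^t(t-w)^\gamma w^{\nu-\gamma}\,\dd w .$$
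Its degree in $(s,y)$ is at most $7(\nu+1)-6(\gamma+1)\leq7(\alpha+1)$. Since $\gamma$ and $\nu-\gamma$ are even and positive, the integral formula gives
\begin{equation}\label{fder}
\begin{aligned}
|f_v|&\asymp y^\gamma v^{\nu-\gamma},\\
f_t&\asymp y^\gamma\int_0^1(1-\theta)^{\gamma-1}(v+\theta y)^{\nu-\gamma}\,\dd\theta\asymp y^\gamma N^{\nu-\gamma}.
\end{aligned}
\end{equation}
Let $E=t'f_t\geq0$, and put
$$U=1+v^\beta+\varepsilon y^{\beta-2},\qquad V=1+v^\alpha+\varepsilon y^{\alpha-2},\qquad h=y^{\nu/2-1}.$$
We have
$$\varepsilon|v||y|^{\beta-3}\leq\varepsilon^{1/(\beta-2)}\big(v^{\beta-2}+\varepsilon y^{\beta-2}\big)\leq\varepsilon^{1/(\beta-2)}U,$$
and likewise for $V$. So we can fix $\varepsilon>0$ small enough that $(vU)_v\asymp U$ and $(vV)_v\asymp V$. For constants $\delta>0$ and $L,L_1\geq1$, define
$$F=\big(f+L_1(s+s^{13}),\ LvV,\ \delta(z-h)\big)^\top,\qquad G=(s,\ vU,\ z)^\top .$$
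These maps have degrees at most $m-1$ and $l-1$. The map $G$ is bijective because $(vU)_v\gtrsim1$.

Write $\dd(vU)=(vU)_v(\dd v+\chi_1\dd t)$ and $\dd(vV)=(vV)_v(\dd v+\chi_2\dd t)$. Then
$$|\chi_1|\lesssim|v||y|^{\beta-3}/U,\qquad|\chi_2|\lesssim|v||y|^{\alpha-3}/V .$$
With $X=UV(\chi_1^2+\chi_2^2)(t')^2$, Young's inequality gives constants $c_1,c_2>0$ such that
\begin{equation}\label{second}
\dd(vU)\,\dd(vV)\geq c_1UV\,\dd v^2-c_2X\,\dd s^2 .
\end{equation}

{\it Step 2: three estimates.} We claim that
\begin{align}
X&\lesssim N^{-8/7}E&&\text{for }N\geq1,\label{e1}\\
f_v^2&\lesssim E\,UV&&\text{everywhere},\label{e2}\\
\dd h^2&\lesssim(E+1)\,\dd s^2+UV\,\dd v^2&&\text{everywhere}.\label{e3}
\end{align}
For $N\leq1$, the last two follow at once from \eqref{fder} and $U,V,t'\geq1$. Let $N\geq1$, and put
$$\bar y=|y|/N,\qquad\bar v=|v|/N,\qquad\bar U=\bar v^\beta+N^{-2},\qquad\bar V=\bar v^\alpha+N^{-2}.$$
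One of $\bar y,\bar v$ is at least $1/2$, and in both cases $U\asymp N^\beta\bar U$ and $V\asymp N^\alpha\bar V$. Moreover $f_t\asymp N^\nu\bar y^\gamma$ and $t'\lesssim N^{6/7}$.

Since $N^{-2}\leq\bar U,\bar V\leq2$ and $\gamma\leq2\beta-6$,
$$UV(\chi_1^2+\chi_2^2)\lesssim N^{\nu-4}\,\bar y^{2\beta-6}\big(\bar V/\bar U+\bar U/\bar V\big)\lesssim N^{-2}f_t .$$
This proves \eqref{e1}.

By \eqref{fder}, $f_v^2\lesssim f_tN^\nu\bar v^{2(\nu-\gamma)}$. So \eqref{e2} follows once we show that $\bar v^{2(\nu-\gamma)}\lesssim t'\bar U\bar V$. This is clear if $\bar v\geq1/3$. Otherwise $|t|\geq|y|-|v|\geq N/3$, and so $t'\gtrsim N^{6/7}$. The inequality $a+b\geq a^{11/14}b^{3/14}$ gives $\bar U\bar V\geq\bar v^{11\nu/14}N^{-6/7}$. Finally, \eqref{gamma} and $\nu\geq2\beta$ give $11\nu/14\leq2(\nu-\gamma)$. This proves \eqref{e2}.

For \eqref{e3}, note that $\dd h^2\lesssim y^{\nu-4}\big((t')^2\dd s^2+\dd v^2\big)$. Here $y^{\nu-4}\lesssim UV$. Also $y^{\nu-4}t'\lesssim f_t$, because $\gamma\leq\nu-4$.

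{\it Step 3: choice of the constants.} We have $\dd s\,\dd f=E\,\dd s^2+f_v\,\dd s\,\dd v$. By \eqref{e2}, this is at least $\frac34E\,\dd s^2-c_3UV\,\dd v^2$ for some $c_3>0$. By \eqref{e3}, we can fix $\delta>0$ with $\frac\delta2\dd h^2\leq\frac14(E+1)\dd s^2+UV\,\dd v^2$. Then fix $L\geq1$ with $c_1L\geq c_3+2$. Using \eqref{second}, we find
$$Q\geq\Big(\tfrac12E-\tfrac14-c_2LX+L_1(1+13s^{12})\Big)\dd s^2+UV\,\dd v^2+\tfrac\delta2\,\dd z^2 .$$
By \eqref{e1}, $c_2LX\leq E/2$ outside a compact subset of the $(s,y)$-plane, and $X$ is bounded on that subset. Since $1+13s^{12}\asymp(t')^2$, a large $L_1$ gives
$$Q\geq(t')^2\dd s^2+\dd v^2+\tfrac\delta2\,\dd z^2\gtrsim\dd s^2+\dd y^2+\dd z^2 .$$
By Lemma \ref{diff}, $(F,G)$ is strongly monotone.

Take $s>0$, $y=t$ and $z=t^{\nu/2-1}$. Then $v=0$, $f=t^{\nu+1}$ and $\min\{F,G\}=(s,0,0)^\top$. By Remark \ref{test}, every growth exponent is at least $7\nu/2-7\geq(m+l)/2-28$.
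\end{proof}

\section{Error bound analysis for uniform ${\bf P}$-pairs}\label{SecP}
In this section $K=\R^n_+$. We first show that a growth exponent always exists. The proof bounds an exponent by counting critical values, in the spirit of \cite{Gw99,Ko99}. Fact (F1) was applied to complementarity problems earlier in \cite[Proposition 4.9]{PN19}.

\begin{theorem}\label{Pupper}
Let $(F,G)$ in \eqref{data} be a uniform ${\bf P}$-pair, let $K=\R^n_+$, and put $d=\max\{m,l\}-1$. Then \eqref{GPCP} has a unique solution, and $2(2d-1)^{n-1}$ is a growth exponent.
\end{theorem}

\begin{proof}
At each point, $\Phi$ agrees with one of the $2^n$ polynomial maps $H$ with $H_j\in\{F_j,G_j\}$ for all $j$. Each $H$ is injective by Definition \ref{pairs}(i), and hence proper by (F1). Put $q_0=(2d-1)^{n-1}$. By Lemma \ref{reduce}, it suffices to show that $f=\sum_jH_j^2$ satisfies $f(\bm x)\gtrsim\|\bm x\|^{1/q_0}$ for large $\|\bm x\|$.

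Fix $i\in[n]$ and a sign. By (F2), there is an arc $\bm x(t)$ that minimizes $f$ on the hyperplane $x_i=\pm t$. By (F3), $\bm x(\sigma^q)=\bm\xi(\sigma)$ is a convergent Laurent series for some $q$. Since $H$ is proper, $f(\bm\xi(\sigma))$ has leading term $c\sigma^p$ with $c>0$ and an integer $p>0$. We need to show that $p/q\geq1/q_0$.

The identities $\xi_i(\sigma)=\pm\sigma^q$ and $\partial_jf(\bm\xi(\sigma))=0$, $j\neq i$, remain true for large complex $\sigma$. Fix a large $\sigma>0$. The points $\bm\xi(\zeta\sigma)$ with $\zeta^q=1$ are critical points of $f$ on the complex hyperplane $x_i=\pm\sigma^q$. Their values are $c\zeta^p\sigma^p(1+o(1))$, so at least $q/\gcd(p,q)\geq q/p$ of these values are distinct.

On the other hand, the critical set is defined in $\mathbb C^{n-1}$ by $n-1$ equations of degree at most $2d-1$. By B\'ezout's inequality \cite{He83}, it has at most $q_0$ irreducible components. The function $f$ is constant on each of them. Hence $q/p\leq q_0$.
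\end{proof}

The next construction shows that the dependence on $n$ is real.

\begin{theorem}\label{Plower}
Let $n\geq2$ and let $k\geq3$ be odd. There is a uniform ${\bf P}$-pair of polynomial maps on $\R^n$, with $\deg F=(n-1)(k-1)+1$ and $\deg G=k$, for which every growth exponent on $\R^n_+$ is at least $k^{n-1}$.
\end{theorem}

\begin{proof}
Put $e=(n-1)(k-1)/2$, $\Gamma=n^2(2e+1)+2$ and $L=\Gamma+1$. Let
$$M_i(\bm x)=(1+x_1^2+\cdots+x_i^2)^e,\qquad W_i(\bm x)=x_iM_i(\bm x),$$
and define, with the convention $x_0=0$,
\begin{equation}\label{chain}
F_j(\bm x)=\sum_{i=j}^nW_i(\bm x),\qquad G_j(\bm x)=x_j-Lx_{j-1}-x_{j-1}^k,\qquad j\in[n].
\end{equation}
Take $x_1=s>0$ and $x_j=Lx_{j-1}+x_{j-1}^k$ for $j\geq2$. Then $\min\{F,G\}=(s,0,\ldots,0)^\top$ and $x_n\geq s^{k^{n-1}}$. By Remark \ref{test}, it remains to verify Definition \ref{pairs}(i). We do this in two parts.

{\bf Part} (i). We express the differences of $F$ and $G$ linearly. Fix $\bm x\neq\bm y$, and put $\bm\delta=\bm x-\bm y$ and
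$$f_j=F_j(\bm x)-F_j(\bm y),\quad g_j=G_j(\bm x)-G_j(\bm y),\quad w_j=W_j(\bm x)-W_j(\bm y).$$
Set $f_{n+1}=0$. Let $\bar M_i$ be the mean of $M_i$ over the segment $[\bm y,\bm x]$, so that $1\leq\bar M_1\leq\cdots\leq\bar M_n$. We have $\partial_iW_i\geq M_i$ and $|\partial_hW_i|\leq(2e+1)M_i$. Hence
\begin{equation}\label{w}
w_i=\sum_{h\leq i}c_{ih}\delta_h,\qquad c_{ii}\geq\bar M_i,\qquad|c_{ih}|\leq(2e+1)\bar M_i .
\end{equation}
Similarly, $g_1=\delta_1$ and $g_{j+1}=\delta_{j+1}-a_j\delta_j$, where
$$a_j=L+k\int_0^1(y_j+\theta\delta_j)^{k-1}\,\dd\theta\geq L .$$
Pointwise, $L+kx_j^{k-1}\leq(L+k)M_j^{1/(n-1)}$. So $a_j\leq(L+k)\bar M_j^{1/(n-1)}$ by Jensen's inequality. With $A=n(L+k)^{n-1}$, it follows that
\begin{equation}\label{delta}
\delta_i=\sum_{j\leq i}a_j\cdots a_{i-1}\,g_j,\qquad0<a_j\cdots a_{i-1}\leq A\bar M_i/n ,
\end{equation}
where an empty product equals $1$.

{\bf Part} (ii). Let $\omega>0$ be any number such that $f_jg_j\leq\omega^2/A$ for all $j$. Put $\omega_i=\max\{\omega,|\delta_1|,\ldots,|\delta_{i-1}|\}$. We claim that
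\begin{equation}\label{claim}
|\delta_i|<\Gamma\omega_i\quad\text{for all }i\in[n].
\end{equation}
Suppose not, and let $i$ be the largest index at which \eqref{claim} fails. Exchanging $\bm x$ and $\bm y$ if necessary, we may assume $\delta_i\geq\Gamma\omega_i$. By \eqref{delta}, some $j\leq i$ has
$$g_j\geq\frac{\delta_i}{A\bar M_i}\geq\frac{\omega}{A\bar M_i},$$
and therefore $f_j\leq\omega\bar M_i$. By \eqref{w},
$$w_j+\cdots+w_i\geq\bar M_i\big(\delta_i-n^2(2e+1)\omega_i\big)\geq2\omega\bar M_i .$$
Thus $f_{i+1}=f_j-(w_j+\cdots+w_i)\leq-\omega$. In particular $i<n$. The bound on $f_{i+1}g_{i+1}$ now gives $g_{i+1}\geq-\omega$, and so
$$\delta_{i+1}=a_i\delta_i+g_{i+1}\geq L\delta_i-\omega\geq\Gamma\delta_i=\Gamma\omega_{i+1}.$$
This contradicts the choice of $i$ and proves \eqref{claim}.

By induction, $|\delta_i|\leq\Gamma^i\omega$, so $\|\bm\delta\|^2\leq n\Gamma^{2n}\omega^2$. As this holds for every admissible $\omega$, we conclude that $\max_jf_jg_j\geq\|\bm\delta\|^2/(nA\Gamma^{2n})$.
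\end{proof}

\begin{corollary}\label{Pcor}
For $n\geq2$ we have $\kappa_{\rm P}(n,2n,4)\geq3^{n-1}$, whereas $\kappa_{\rm M}(n,2n,4)\leq n+1$. Moreover, for $m\geq2n$,
$$\Big(\frac{m-n-1}{n-1}\Big)^{n-1}\leq\kappa_{\rm P}(n,m,m)\leq2(2m-3)^{n-1}.$$
\end{corollary}

\begin{proof}
For the first statement, use Theorem \ref{Plower} with $k=3$ and Theorem \ref{main}. For the second, let $k$ be the largest odd integer with $(n-1)(k-1)+1\leq m-1$. Then $3\leq k\leq m-1$ and $k>(m-n-1)/(n-1)$. Apply Theorems \ref{Plower} and \ref{Pupper}.
\end{proof}

\begin{remark}
The gap between the two classes is already visible for the single map $G$ in \eqref{chain}. It forms a uniform ${\bf P}$-pair with a polynomial map of degree $(n-1)(k-1)+1$. However, any polynomial map that forms a strongly monotone pair with it has degree at least $2k^{n-1}-k$. This follows from Theorem \ref{main} with $K=\R^n$, for which $r=\|G\|$.
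\end{remark}

\section{Conclusion}\label{SecConc}
When the condition at infinity in \cite[Theorem 5.4]{LLH} is replaced by strong monotonicity of the pair, the Lipschitzian bound has to be corrected by a term $r^\kappa$. For every $n\geq3$, the best such exponent is $(m+l)/2-O(1)$. When the condition is replaced by the uniform ${\bf P}$ property, the best exponent on $\R^n_+$ is of order $m^{n-1}$ for $m=l$ and fixed $n$. Two questions are not settled here. We have not closed the additive gap between Theorems \ref{main} and \ref{sharp}. We also do not know whether $\kappa_{\rm P}(n,m,l)$ stays bounded as $n\to\infty$ with $m$ and $l$ fixed. By Corollary \ref{Pcor}, any such bound must grow at least exponentially in $m$ when $l\geq4$.

\end{document}
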